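# Expected Separability of Soft Bags via Uniform Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected separability theorem of Li and Vasconcelos for multiple instance learning with soft bags is revisited. The theorem describes how the expected score gap between a positive and a negative bag depends on the number of top instances. Its first two statements are shown to be false as printed, by an example with three instances per bag. A short proof of a corrected theorem is then given, based on rescaling one sorted sample of uniform variables. Each of the two statements receives one condition on the instance scores, which is shown to be necessary and sufficient for that statement to hold for all bag compositions. The third statement is proved without either condition for bags of equal size, and its exact scope is determined for unequal sizes. Both conditions hold for the uniform scores used to illustrate the original theorem.

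## 1. Introduction

In multiple instance learning (MIL) [6], labels are given to bags of instances rather than to the instances themselves. Li and Vasconcelos [9] studied *soft* bags, where positive instances can occur under either label and are merely more numerous in positive bags. They score a bag by the mean of its $k$ largest instance scores. Their main result [9, Theorem 1] concerns the expected gap $D_k$ between the scores of a positive and a negative bag, and makes three claims. The gap is non-decreasing until the negative bag runs out of positive instances. It then stays at or above the level reached, until the positive bag runs out as well. Finally, it vanishes when all instances of very large bags are averaged.

The goal of this work is a simple proof of this theorem. **The theorem cannot be proved as printed, because its first two claims are false for some separable sources.** Section 4.1 gives an example in which they predict $D_1\le D_2\le D_3$, while the true values are $9$, $7.5$ and $6$.

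We therefore prove each of these claims for exactly those sources for which it is valid at all bag compositions. The proof rests on one elementary fact: the $j$ smallest points of a uniform sample, divided by the next point, form a sorted uniform sample of size $j$. This allows both bags to be built from the same sample. Each claim then follows by taking the expectation of a pointwise inequality. The argument takes less than a page (Appendix A) and uses no result of [9]. The other two appendices show that the added conditions are necessary and give simple ways to verify them.

## 2. Related Works

MIL with a threshold on the number of positive instances was considered by [15]. The top-instance score of [9] interpolates between the maximum used by [1] and the bag mean used by [7]. The proof of its separability theorem is deferred to a supplement, which we were unable to consult. We thus cannot compare the two proofs line by line, or say whether the supplement makes further assumptions. Our counterexample concerns the statement in the published paper. We know of no other proof or correction of it.

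The tools used below are classical. In statistics, the standardized mean of the top $k$ observations is called the selection differential [4, 11]. Conditioning on the next order statistic is a standard way of analyzing it [5], and the rescaling property of uniform order statistics is a form of Malmquist's result [10]. The large-sample limit of Appendix B is in the spirit of [8]. The tail mean of Section 3 is the conditional value-at-risk [12], and our first condition is a quantile form of decreasing mean residual life [3].

Several works derive inequalities for order statistics from shape constraints. [2] compared linear combinations of order statistics under convex and star-shaped orderings. Assuming an increasing hazard rate, [13] showed that the expected top spacing decreases with the sample size, and [14] showed that the expected $k$-th largest value is concave in the sample size, by analyzing the signs of integral formulas. Here the two sample sizes are fixed and $k$ varies, and such sign analysis is avoided by coupling the samples.

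## 3. Definitions

We adopt the model of [9]. Instances are drawn independently from a positive and a negative source, and scored by a linear function $f$. The scores of a positive and a negative instance are denoted $S^+$ and $S^-$.

**Definition 1.** *The problem is separable if $S^+\ge 0\ge S^-$.*

Separability is assumed throughout. So is finiteness of the means $m^\pm=\mathbb E[S^\pm]$, which is implicit in a statement about expected scores. Let $b$ be the upper end of the support of $S^-$, and let
$$c=m^+-b\ \ge 0 .$$

**Definition 2.** *A composition specifies a positive bag $B_p$ with $N_p$ instances, $p$ of them positive, and a negative bag $B_n$ with $N_n$ instances, $n$ of them positive, where $0\le n<p\le N\le\min(N_n,N_p)$ and $N$ is the lower bound on bag size.*

The counts $p$ and $n$ are the $N_p^+$ and $N_n^+$ of [9]. The labeling threshold $\mu$ of that work enters only through $n<\mu\le p$.

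**Definition 3.** *Let $s_k(B)$ be the mean of the $k$ largest instance scores of $B$. The expected separability is*
$$D_k=\mathbb E[s_k(B_p)]-\mathbb E[s_k(B_n)].$$

We set $D_0=0$, to give a meaning to the case $n=0$. The three statements of [9, Theorem 1] are then as follows.

- **(S1)** If $1\le k\le n-1$, then $0\le D_k\le D_{k+1}$.
- **(S2)** If $n<k\le p$, then $0\le D_n\le D_k$.
- **(S3)** For fixed $p$, $D_N\to0$ as $N\to\infty$.

In [9], (S3) is interpreted as the use of all instances, i.e., $N_n=N_p=N$.

**Definition 4.** *Let $Q$ be the non-increasing quantile function of $S^+$, so that $Q(W)$ is distributed as $S^+$ when $W$ is uniform on $(0,1)$. For $u,v\in(0,1]$, the tail mean and the selection gain are*
$$L(v)=\frac1v\int_0^vQ(t)\,dt,\qquad G(u,v)=L(uv)-L(v).\tag{1}$$

Thus $L(v)$ is the mean score of the best fraction $v$ of the positive source, and $G(u,v)$ is the gain from retaining only the best fraction $u$ of that part. The function $L$ is continuous and non-increasing, with $L(1)=m^+$. In particular, $G\ge0$. Scores are allowed to have atoms.

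## 4. Expected Separability via Top Instances

In this section, we determine when (S1)–(S3) hold.

### 4.1. A Counterexample

Take instances on the real line, with $f(x)=x$. Let $S^-=-1$, and let $S^+$ be $65$ with probability $1/4$ and $1$ otherwise. Consider bags of size $3$, with $n=2$ and $p=3$.

The positive bag has at least one, two, or three scores of $65$ with probabilities $37/64$, $10/64$ and $1/64$, respectively. Its sorted scores therefore have expectations $(38,11,2)$. The negative bag has at least one or two such scores with probabilities $7/16$ and $1/16$, so its sorted scores have expectations $(29,5,-1)$. Averaging gives Table 1.

Table 1. Expected scores in the counterexample.

| $k$ | $\mathbb E[s_k(B_p)]$ | $\mathbb E[s_k(B_n)]$ | $D_k$ |
|---|---|---|---|
| 1 | 38 | 29 | 9 |
| 2 | 24.5 | 17 | 7.5 |
| 3 | 17 | 11 | 6 |

Since $D_1>D_2>D_3$, both (S1) and (S2) fail. This is not caused by the atoms. Adding independent uniform noise on $[-1/4,1/4]$ to all instances gives separable sources with densities, and changes each $D_k$ by at most $1/2$.

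### 4.2. The Corrected Theorem

What is missing is control of the selection gain. Consider the two conditions

- **(A)** for every $u$, $G(u,v)$ is non-decreasing in $v$;
- **(B)** $G(u,v)\le(1-u)\,c$ for all $u,v$.

**Theorem 1** (Expected separability)**.** *For every separable problem and every composition, $D_k\ge0$ for all $k\le p$. Furthermore, the following hold.*

1. *Under (A), statement (S1) holds.*
2. *Under (B), statement (S2) holds. In fact, for $n<k\le p$,*
$$D_k-D_n\ \ge\ c\,\frac{k-n}{k(k+1)}.\tag{2}$$
3. *If $N_n=N_p$, statement (S3) holds. In fact, for $1\le k\le N_p$,*
$$0\le D_k\le\frac{(p-n)(m^+-m^-)}{k}.\tag{3}$$

*Proof:* See Appendix A.

The non-negativity asserted in (S1) and (S2) thus needs no correction. Only the comparisons between different values of $k$ do. The first of these depends on the positive source alone, since no negative instance is selected while $k\le n$. The second involves a trade-off. Raising $k$ beyond $n$ forces negative instances into the score of $B_n$, but also forces weaker positive instances into that of $B_p$. Condition (B) ensures that the first effect prevails.

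### 4.3. Necessity of the Conditions

The next result shows that no sources are excluded needlessly. Let $L^-$ be the tail mean of $S^-$, defined as in (1).

**Theorem 2** (Necessity)**.** *Fix the two sources of a separable problem.*

1. *If (S1) holds for all compositions with $N_n=N_p$, then (A) holds.*
2. *If (S2) holds for all compositions with $N_n=N_p$, then (B) holds.*
3. *For fixed $p$ and arbitrary sizes $N_n,N_p\ge N$, as $N\to\infty$,*
$$D_N=L^-(N/N_p)-L^-(N/N_n)+o(1).\tag{4}$$

*Proof:* See Appendix B.

Hence any hypothesis on the sources that guarantees (S1) or (S2) for all compositions implies (A) or (B), respectively, and is covered by Theorem 1. For unequal bag sizes, (S3) holds exactly when the difference of tail means in (4) tends to zero. Since $L^-$ is uniformly continuous, this is the case whenever $N_p/N_n\to1$. It can fail otherwise. For $S^-$ uniform on $(-1,0)$, $N_p=N$ and $N_n=2N$, the limit is $-1/4$.

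## 5. Admissible Score Distributions

It remains to relate (A) and (B) to familiar properties of the scores. Let $a$ be the lower end of the support of $S^+$, and $\xi$ the distance between its two ends. The margin of [9] is $\delta=a-b\le c$.

**Theorem 3** (Sufficient conditions)**.** *Consider a separable problem.*

1. *If $S^+$ is supported on an interval, where it has a positive density and a non-decreasing hazard rate, then (A) holds.*
2. *If $S^+$ is supported on a bounded interval, where it has a positive non-decreasing density, then (A) and (B) hold.*
3. *If $\xi\le c$, and in particular if $\xi\le\delta$, then (B) holds.*

*Proof:* See Appendix C.

The second statement covers uniform positive scores with any negative source, and so all three examples of [9, Figure 3]. The first covers all log-concave densities, whose hazard rates are well known to be non-decreasing.

Neither condition implies the other. For standard exponential scores, $G(u,v)=-\log u$, so (A) holds and (B) fails. In the example of Section 4.1 with $S^-$ changed to $-47$, we have $\xi=c=64$, so (B) holds. However, $D_1$ and $D_2$ are unchanged, so (A) fails.

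## 6. Conclusion

We have shown that the expected separability theorem of [9] needs additional hypotheses, identified them exactly, and derived the corrected theorem from a rescaling property of uniform samples. The conclusion that averaging several top instances is at least as good as using one, in expected gap and for $k\le p$, is valid under (A) and (B). It can be reversed when the positive source produces rare and very high scores.

## Appendix A. Proof of Theorem 1

A *sorted sample of size $r$* is the increasing arrangement $U_1<\dots<U_r$ of $r$ independent uniform variables on $(0,1)$. We set $U_{r+1}=1$ and recall that $\mathbb E[U_i]=i/(r+1)$.

**Lemma 1** (Rescaling)**.** *Let $1\le j\le r$. Then $(U_1,\dots,U_j)/U_{j+1}$ is a sorted sample of size $j$. Moreover, the mean of the $j$ largest of $r$ independent copies of $S^+$ has expectation $\mathbb E[L(U_{j+1})]$.*

*Proof.* The sorted sample has constant density on $\{0<u_1<\dots<u_r<1\}$. Given $U_{j+1},\dots,U_{r+1}$, its first $j$ points are therefore distributed as $j$ independent uniform points of $(0,U_{j+1})$, sorted. This proves the first claim. The $j$ largest scores can be realized as $Q(U_1),\dots,Q(U_j)$. Their mean is unaffected by sorting, so its conditional expectation is the average of $Q$ over $(0,U_{j+1})$, which is $L(U_{j+1})$. ∎

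Now let $U$ be a sorted sample of size $p$. No negative score exceeds a positive one, so Lemma 1 gives
$$\mathbb E[s_k(B_p)]=\mathbb E[L(U_{k+1})],\qquad 1\le k\le p.$$

**Statement 1.** Let $1\le k\le n$, and put $V_i=U_i/U_{n+1}$ for $i\le n+1$. By Lemma 1, $V$ is a sorted sample of size $n$, and so $\mathbb E[s_k(B_n)]=\mathbb E[L(V_{k+1})]$. Since $U_{k+1}=U_{n+1}V_{k+1}$,
$$D_k=\mathbb E\big[G(U_{n+1},V_{k+1})\big]\ \ge 0.\tag{5}$$
The variable $V_{k+1}$ increases with $k$. Under (A), $D_k$ is therefore non-decreasing on $1\le k\le n$.

**Statement 2.** Let $n<k\le p$. The top $k$ scores of $B_n$ are its $n$ positive scores and $k-n$ scores that are at most $b$. Hence $\mathbb E[s_k(B_n)]\le m^+-(1-n/k)c$, and
$$D_k\ \ge\ \mathbb E[L(U_{k+1})]-m^++\Big(1-\frac nk\Big)c.\tag{6}$$
As $L\ge m^+$, this gives $D_k\ge(1-n/k)c\ge0$, which also proves (2) when $n=0$.

For $n\ge1$, (5) gives $D_n=\mathbb E[L(U_{n+1})]-m^+$. Put $R=U_{n+1}/U_{k+1}$, which has mean $(n+1)/(k+1)$ by Lemma 1. Subtracting $D_n$ from (6) and applying (B),
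$$D_k-D_n\ \ge\ \Big(1-\frac nk\Big)c-\mathbb E\big[G(R,U_{k+1})\big]\ \ge\ c\Big(\mathbb E[R]-\frac nk\Big)=c\,\frac{k-n}{k(k+1)}.$$

**Statement 3.** Build $B_p$ from $B_n$ by replacing $p-n$ negative instances, in fixed positions, with independent positive ones. No score decreases, and the total increase has expectation $(p-n)(m^+-m^-)$. The sum of the scores in any $k$ positions rises by an amount between zero and this total increase. So does the largest such sum, which is $k\,s_k$. Taking expectations gives (3), and $k=N$ gives (S3). ∎

## Appendix B. Proof of Theorem 2

For a sorted sample of size $r$ and $1\le j\le r$, write $T(j,r)=\mathbb E[L(U_{j+1})]$. The variable $U_{j+1}$ has the $\mathrm{Beta}(j+1,r-j)$ distribution, or equals $1$ if $j=r$. The moments of this distribution give
$$\mathbb E\Big[\Big(U_{j+1}-\frac jr\Big)^2\Big]\le\frac1r,\qquad \mathbb E\big[U_{j+1}^{-2}\big]=\frac{r(r-1)}{j(j-1)}\quad(j\ge2).\tag{7}$$
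Let $r\to\infty$ with $j/r=w\in(0,1]$ fixed. By the first bound and continuity, $L(U_{j+1})\to L(w)$ in probability. By the second formula and $0\le L(v)\le m^+/v$, the variables $L(U_{j+1})$ have bounded second moments, and so are uniformly integrable. Therefore
$$T(j,r)\to L(w).\tag{8}$$

**Statement 1.** Fix rationals $0<u<1$ and $0<v<v'\le1$. Let $p\to\infty$ through values for which $n=up$, $k=vn$ and $k'=v'n$ are integers, with both bags of size $p$. By (8),
$$D_k=T(k,p)-T(k,n)\to G(u,v),$$
and likewise $D_{k'}\to G(u,v')$. Repeated use of (S1) gives $D_k\le D_{k'}$, so $G(u,v)\le G(u,v')$. Condition (A) follows by continuity.

**Statement 2.** Fix $1\le n<k\le p$ and let the common bag size tend to infinity, by appending negative instances. For every $\varepsilon>0$, almost surely infinitely many of their scores exceed $b-\varepsilon$. The $k-n$ largest negative scores of $B_n$ thus increase almost surely to $b$. By monotone convergence, $D_k$ tends to the right side of (6), while $D_n=T(n,p)-m^+$ does not change. Hence (S2) implies
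$$T(n,p)-T(k,p)\le\Big(1-\frac nk\Big)c.$$
Now fix rationals $0<u<1$ and $0<v\le1$, and let $p\to\infty$ through values for which $k=vp$ and $n=uk$ are integers. By (8), $G(u,v)\le(1-u)c$. Condition (B) follows by continuity.

**Statement 3.** Let $B$ have size $r\ge N$ and at most $p$ positive instances. By the replacement argument of Appendix A, $\mathbb E[s_N(B)]$ is within $p(m^+-m^-)/N$ of the expected score of a bag of $r$ negative instances. The latter equals $\mathbb E[L^-(U_{N+1})]$, because the proof of Lemma 1 does not use the sign of the scores.

The function $L^-$ is continuous and monotone on $(0,1]$, with values in $[m^-,0]$. It is therefore bounded and uniformly continuous. The first bound of (7) then gives
$$\mathbb E[s_N(B)]=L^-(N/r)+o(1),$$
uniformly in $r\ge N$. Applying this to $B_p$ and $B_n$ proves (4). ∎

## Appendix C. Proof of Theorem 3

**Statement 1.** The cumulative hazard $x\mapsto-\log\Pr(S^+>x)$ is convex and strictly increasing on the interior of the support. Its inverse, $t\mapsto Q(e^{-t})$, is thus concave. So is
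$$\ell(t)=L(e^{-t})=\int_0^\infty Q(e^{-t-z})\,e^{-z}\,dz,\qquad t\ge0.$$
Hence $G(e^{-h},e^{-t})=\ell(t+h)-\ell(t)$ is non-increasing in $t$ for every $h\ge0$. This is (A).

**Statement 2.** A non-decreasing density has a non-decreasing hazard rate, so (A) holds. The distribution function is convex on the support, so $Q$ is concave, and so is $L(v)=\int_0^1Q(vs)\,ds$. By (1), the left derivative of $L$ at $1$ is $a-m^+$. Using (A) and then the tangent at $1$,
$$G(u,v)\le L(u)-L(1)\le(1-u)(m^+-a)\le(1-u)c.$$

**Statement 3.** The case $u=1$ is trivial. For $u<1$, let $\bar Q$ be the average of $Q$ over $(uv,v)$. Then $L(v)=uL(uv)+(1-u)\bar Q$. Both $L(uv)$ and $\bar Q$ lie in $[a,a+\xi]$, so
$$G(u,v)=(1-u)\big(L(uv)-\bar Q\big)\le(1-u)\xi\le(1-u)c.\qquad∎$$
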